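\documentclass[final]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\Ch}{\mathsf{T}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sW}{\mathsf{W}}

\begin{document}

\title[Point smoothing with arbitrary Lagrange nodes]{Lower Bounds for Point-Smoothed Auxiliary Space Methods with Arbitrary Lagrange Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Lee, Leng and Zhang proved mesh-independent convergence of a two-level method for the Poisson equation that combines Gauss--Seidel smoothing on Lagrange elements of degree $k$ with a piecewise linear auxiliary space. We ask how much its dependence on $k$ can be improved by moving the nodes, enlarging the auxiliary space, and using $\nu$ sweeps. Write the squared contraction number as $1-1/K$, and take any shape-regular mesh of at least two simplices or parallelepipeds in dimension $d\ge2$. For every conforming choice of nodes and every ordering, an auxiliary space of degree $m\le\theta k$, with $\theta<1$ fixed, gives $K\gtrsim k^2\log k/(m\nu)$. An arbitrary auxiliary space with $M$ unknowns per element, $1\le M\le c_0k^{d-1}$, gives $K\gtrsim k^2\log k/(M^{1/(d-1)}\nu)$. In particular, halving the degree requires at least of order $k\log k$ sweeps for uniform convergence, wherever the nodes are placed. We prove matching upper bounds for Gauss--Lobatto nodes on uniform meshes of the cube. Sharpness on simplices is left open.
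\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A simple way to solve the linear systems of high-order finite element methods is to relax the nodal unknowns one at a time and to correct the remaining error in a smaller space. This is an instance of auxiliary space preconditioning~\cite{Xu}. Lee, Leng and Zhang~\cite{LLZ} studied it for the Poisson equation, with simplicial Lagrange elements of degree $k$, evenly spaced nodes, one Gauss--Seidel sweep, and linear elements as the auxiliary space. They wrote the squared energy norm of the error operator as $1-1/K$ and proved that $K$ is bounded independently of the mesh size. Their analysis does not track the degree. They also mention two ways in which the method might be improved, namely more sweeps and intermediate auxiliary spaces \cite[Remarks 6.1 and 6.2]{LLZ}. A third is to move the nodes. Evenly spaced nodes are known to be poor at high degree, and much work has gone into better ones; see \cite{Warburton,Isaac} and the references there.

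The known results concern particular node families. For Gauss--Lobatto nodes in one dimension, Jacobi smoothing with halving of the degree converges uniformly in $k$ \cite{RP,MM}. In two dimensions this method has long been known to deteriorate, with reported growth roughly linear in $k$; see~\cite{LF}. Dependence on the degree also appears in the experiments of Sundar, Stadler and Biros~\cite{SSB} and in local Fourier analysis~\cite{TBH}. Fekete nodes on triangles are tested in~\cite{PR}. Polverino, Feder and Heltai~\cite{PFH} recently proved an upper bound, containing a high power of the degree, for a related two-level method with Gauss--Lobatto nodes. Condition numbers without a coarse correction are estimated in \cite{HGK,Melenk}. Exact solves on vertex patches remove the dependence on $k$ \cite{Pavarino,SMPZ}, at the price of large local problems. To our knowledge, no earlier result excludes the possibility that well-chosen nodes and a coarse space of half the degree would let a point smoother do the same.

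In this paper, we exclude it, and we bound the combined effect of the three changes. Let $d\ge2$, and consider a shape-regular mesh of at least two simplices or parallelepipeds. For all conforming Lagrange nodes and $\nu$ sweeps in any order, Theorem~\ref{thm:lower} gives
\begin{align}
K&\gtrsim \Big(1-\frac mk\Big)^{d+2}\,\frac{k^2\log k}{m\,\nu}
&&\text{for auxiliary degree } 1\le m<k,\label{eq:intro1}\\
K&\gtrsim \frac{k^2\log k}{M^{1/(d-1)}\,\nu}
&&\text{for $M$ auxiliary unknowns per element.}\label{eq:intro2}
\end{align}
In \eqref{eq:intro2} we require $1\le M\le c_0k^{d-1}$ for a constant $c_0>0$, but the auxiliary space is otherwise arbitrary. It may come from algebraic multigrid or from a global eigenvalue problem. Thus no choice of nodes brings the method of \cite{LLZ} below the order $k^2\log k$, and no choice brings the method with $m=\lfloor k/2\rfloor$ and one sweep below $k\log k$. Theorem~\ref{thm:upper} shows that the orders in \eqref{eq:intro1}, for $m/k$ bounded away from one, and in \eqref{eq:intro2} are attained, down to the trivial bound $K\ge1$, by Gauss--Lobatto nodes with alternating sweeps on uniform meshes of the cube. On these meshes they are therefore optimal in order among all nodes, including those that do not form a tensor grid. We do not prove that the bounds are attained on simplices. The results are asymptotic in $k$ and do not conflict with the good performance reported in \cite{LLZ} for $k\le4$.

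The lower bounds use the fact that multiplication by a function acts diagonally on nodal values. The main difficulty is that nothing is assumed about the nodes. The Lagrange basis may be arbitrarily ill conditioned, and an auxiliary space of degree $k/2$ holds a fixed fraction of all unknowns, so it could conceivably absorb the bad part of the basis. We show that if the method converges at even a modest rate, then an element has only $O(k^d\sqrt\delta)$ nodes within relative distance $\delta\ge k^{-5/4}$ of a facet. We then show that so few nodes cannot relax a boundary layer efficiently.

We write $\|\cdot\|_0$, $\|\cdot\|_\infty$ and $|\cdot|_1$ for the $L^2$ norm, the maximum norm and the $H^1$ seminorm, and $\Ch_n$ for the Chebyshev polynomial of degree $n$. The constants hidden in $\lesssim$ and $\gtrsim$ depend only on $d$ and the shape regularity. In the expression $k^C$, the exponent depends only on $d$ and may change from line to line. We say that $k$ is large if it exceeds a threshold depending only on $d$.

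In \S\ref{sec:method}, we describe the method and reduce the lower bounds to an approximation problem. In \S\ref{sec:local}, we prove two estimates on a single element. The lower bounds are proved in \S\ref{sec:lower} and the upper bounds in \S\ref{sec:upper}.

\section{A two-level method with general Lagrange nodes}\label{sec:method}

Let $\Omega\subset\mathbb{R}^d$, $d\ge2$, be a bounded Lipschitz polyhedral domain, and put $a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx$. Let $\Th$ be a conforming mesh with $\#\Th\ge2$ elements. They are affine images of one reference element $T$, which is either the simplex $\{x_i\ge0,\ \sum x_i\le1\}$ or the cube $[0,1]^d$. Shape regularity means that the matrices of the affine maps have bounded condition numbers. On a simplex, $P^k$ denotes the polynomials of total degree at most $k$. On a cube, it denotes those of degree at most $k$ in each variable. Let $V_k\subset H^1_0(\Omega)$ be the corresponding finite element space. We solve
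\[
a(u_h,v)=\langle f,v\rangle\qquad\forall\,v\in V_k,\qquad k\ge2.
\]

A finite set of nodes in $\overline\Omega$ is \emph{conforming} if its intersection with each closed element, and with each face of an element, is unisolvent for $P^k$ there. No symmetry or spacing is required, and the nodes may differ from element to element. The nodes $x_j$ inside $\Omega$ determine the Lagrange basis $\{\phi_j\}$ of $V_k$. Let $V_H$ be a proper subspace of $V_k$.

\begin{algorithm}[Two-Level Method]\label{alg}
One iteration updates an approximation $\tilde u\in V_k$ as follows.

{\bf Step 1.} Find $w\in V_H$ with $a(\tilde u+w,v)=\langle f,v\rangle$ for all $v\in V_H$, and add $w$ to $\tilde u$.

{\bf Step 2.} Perform $\nu\ge1$ sweeps. Each visits every node once, in some order, and sets
\[
\tilde u\leftarrow\tilde u+\frac{\langle f,\phi_j\rangle-a(\tilde u,\phi_j)}{a(\phi_j,\phi_j)}\,\phi_j .
\]
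\end{algorithm}

Let $E$ be the error operator and define $K\ge1$ by $|E|_1^2=1-1/K$. The method analyzed in \cite{LLZ} has evenly spaced nodes, $V_H=V_1$ and $\nu=1$. We introduce the inner product given by the diagonal of the stiffness matrix, and its approximation constant:
\[
(u,v)_D=\sum_j|\phi_j|_1^2\,u(x_j)v(x_j),\qquad
\kappa=\sup_{0\ne v\in V_k}\ \inf_{w\in V_H}\frac{\|v-w\|_D^2}{|v|_1^2}.
\]
The next lemma is essentially known; see \cite{Zikatanov} for one sweep and \cite{Gao} for general products of projections. We include the short proof.

\begin{Lemma}[Reduction to the Diagonal]\label{lem:reduction}
We have $K\ge\kappa/(4\nu)$.
\end{Lemma}

\begin{proof}
Let $v$ attain $\kappa$, with $|v|_1=1$, and let $e\in v+V_H$ be $D$-orthogonal to $V_H$. Define $u\in V_k$ by $a(u,\cdot)=(e,\cdot)_D$. Then $\sum_ja(u,\phi_j)^2/|\phi_j|_1^2=\|e\|_D^2=\kappa$ and $|u|_1\ge a(u,v)=\kappa$. After rescaling $u$,
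\begin{equation}\label{eq:slow}
|u|_1=1,\qquad a(u,V_H)=0,\qquad \sum_j\frac{a(u,\phi_j)^2}{|\phi_j|_1^2}\le\frac1\kappa .
\end{equation}
Start from the error $u$. The final error is $u-z$, where $z=z_H+\sum_it_i\phi_{j_i}$, $z_H\in V_H$, and $i$ runs over the relaxation steps. Put $\Delta=1-|u-z|_1^2$. Step $i$ lowers the squared energy norm by $t_i^2|\phi_{j_i}|_1^2$, so these numbers have sum at most $\Delta$. Each node occurs $\nu$ times. The Cauchy--Schwarz inequality gives
\[
\Delta\le2a(u,z)=2\sum_it_i\,a(u,\phi_{j_i})\le2\sqrt{\Delta}\sqrt{\nu/\kappa}.
\]
Hence $1/K\le\Delta\le4\nu/\kappa$.
\end{proof}

\begin{remark}[Other Cycles and Smoothers]\label{rem:other}\rm
The proof allows any number of corrections from $V_H$, at any time, provided that none increases the energy norm of the error. It therefore covers presmoothing and multilevel cycles of this kind whose lower levels lie in $V_H$; here $\nu$ counts all sweeps on $V_k$. With a relaxation parameter $\omega\in(0,2)$, step $i$ gains $(2-\omega)\omega^{-1}t_i^2|\phi_{j_i}|_1^2$, and $\nu$ is replaced by $\nu\omega/(2-\omega)$. Finally, let $\sA$ be the stiffness matrix and $\sD$ its diagonal. Consider a smoother with error matrix $q(\sD^{-1}\sA)$, where $q$ is a polynomial of degree $\nu$, $q(0)=1$, and $|q|\le1$ on $[0,\lambda_{\max}(\sD^{-1}\sA)]$. Since $\lambda_{\max}\ge1$, Markov's inequality gives $1-q(t)^2\le4\nu^2t$ on this interval, and \eqref{eq:slow} gives $K\ge\kappa/(4\nu^2)$.
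\end{remark}

\section{Lagrange nodes near a facet}\label{sec:local}

In this section we work on the reference element $T$, with the nodes pulled back from one element of the mesh. Let $z_j$ be these nodes, including those on $\partial T$. Let $\ell_j\in P^k(T)$ be their Lagrange polynomials and $\mathcal I$ the interpolation operator. Put
\[
\|e\|_{D,T}^2=\sum_j|\ell_j|_1^2\,e(z_j)^2 .
\]
We write $y=x_d$ for the distance to the facet $F=T\cap\{x_d=0\}$, and $y_j$ for its value at $z_j$. Points of $T$ have the form
\[
x=(\sigma(y)\xi,y),\qquad \xi\in F,\quad 0\le y\le1,
\]
with $\sigma(y)=1-y$ on the simplex and $\sigma(y)=1$ on the cube. In the variables $(\xi,y)$, the space $P^k(T)$ is contained in $P^k(F)\otimes P^k[0,1]$. Let $B=P^k(T)\cap H^1_0(T)$. By conformity, $B$ is spanned by the $\ell_j$ of the interior nodes.

The inequalities of Markov and Nikolskii give $|v|_1\le k^C\|v\|_\infty$ for $v\in P^k(T)$, and $\|v\|_\infty\le k^C|v|_1$ if $v$ has a zero in $T$. We apply the latter to each $\ell_j$ and use the Cauchy--Schwarz inequality. For every $v\in P^k(T)$ and every function $g$, this yields
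\begin{equation}\label{eq:mult}
\|\mathcal I(gv)\|_\infty\le k^C\,\|v\|_{D,T}\max_{j:\,v(z_j)\ne0}|g(z_j)| .
\end{equation}

The first lemma is a density bound in the tradition of Landau~\cite{Landau}; see \cite{AMO} for polynomials in several variables. Those results assume that interpolation is stable. Here we have information only modulo an auxiliary space. Set
\[
\delta_0=k^{-5/4}.
\]

\begin{Lemma}[Density of the Nodes]\label{lem:density}
Let $k$ be large, and assume one of the following.
\begin{enumerate}
\item[(i)] There is $m\le k-k^{2/3}$ such that $\inf_{w\in P^m(T)}\|v-w\|_{D,T}^2\le k^3|v|_1^2$ for all $v\in B$.
\item[(ii)] We have $\|v\|_{D,T}^2\le k^3|v|_1^2$ on a subspace of $B$ of codimension at most $k^{d-1}$.
\end{enumerate}
Then
\begin{equation}\label{eq:density}
\#\{j:\ y_j\le\delta\}\lesssim k^d\sqrt\delta\qquad\forall\,\delta\ge\delta_0 .
\end{equation}
\end{Lemma}

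\begin{proof}
There are $O(k^d)$ nodes, of which $O(k^{d-1})$ lie on $\partial T$. So we may assume $\delta\le1/16$, and it suffices to bound the number $N$ of interior nodes with $y_j\le\delta$. Put $N_F=(k+1)^{d-1}\ge\dim P^k(F)$.

\emph{Case} (i). Give $B$ the Hilbert norm
\[
\|v\|_*^2=\int_F\int_0^1v(\sigma(y)\xi,y)^2\,d\chi(y)\,d\xi,\qquad d\chi=\frac{dy}{\pi\sqrt{y(1-y)}}.
\]
By Nikolskii's inequality, it is equivalent to the maximum norm up to a factor $k^C$. Define $Y:B\to B$ by $Yv=\mathcal I(yv)$. This operator is diagonal in the Lagrange basis, with eigenvalues $y_j$, and $q(Y)v=\mathcal I(q(y)v)$.

Let $q$ be a polynomial of degree at most $n=k-m$. Given $v\in B$, take a minimizer $w$ in (i). Since $qw\in P^k(T)$,
\[
q(Y)v=\mathcal I\big(q\,(v-w)\big)+qw .
\]
We have $\|v-w\|_{D,T}\le k^C\|v\|_\infty$, and hence $\|w\|_\infty\le k^C\|v\|_\infty$ by \eqref{eq:mult} with $g=1$. A second use of \eqref{eq:mult} gives
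\begin{equation}\label{eq:calculus}
\|q(Y)\|_*\le k^C\max_{[0,1]}|q|\qquad\text{if }\deg q\le n .
\end{equation}
We extend this bound to the rational function $\psi(y)=\delta/(y+\delta)$. Let $\tau(y)=\Ch_n(1-2y)/\Ch_n(1+2\delta)$. On $[0,1]$,
\[
|\tau|\le2e^{-n\sqrt\delta}\le2\exp(-k^{1/24}),
\]
so $\|\tau(Y)\|_*\le1/2$ for large $k$. As $\tau(-\delta)=1$, the function $q=\psi(1-\tau)$ is a polynomial of degree $n-1$, bounded by $2$ on $[0,1]$. From $\psi(Y)=q(Y)(I-\tau(Y))^{-1}$ and \eqref{eq:calculus} we obtain
\begin{equation}\label{eq:resolvent}
\|\psi(Y)\|_*\le k^C .
\end{equation}

Let $B_0$ consist of the polynomials in $B$ that vanish on the hyperplane $y=-\delta$. Its codimension is at most $N_F$. If $v\in B_0$, then $\psi v\in B$, so $\psi(Y)v=\psi v$. The Hilbert--Schmidt norm of $\psi(Y)|_{B_0}$ is thus at most that of multiplication by $\psi$ from $P^k(F)\otimes P^k[0,1]$ to $L^2(d\xi\,d\chi)$. The orthonormal Chebyshev polynomials are bounded by $\sqrt2$, and $\psi^2\le\psi$. Hence
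\begin{equation}\label{eq:HS}
\|\psi(Y)|_{B_0}\|_{\rm HS}^2\le2(k+1)N_F\int_0^1\psi\,d\chi
=2(k+1)N_F\sqrt{\frac{\delta}{1+\delta}} .
\end{equation}
Let $s_1\ge s_2\ge\cdots$ be the singular values of $\psi(Y)$. By the min--max principle, $s_{N_F+i}$ is at most the $i$-th singular value of $\psi(Y)|_{B_0}$. Weyl's inequality~\cite{Weyl} states that the eigenvalues $\lambda_i$ and singular values $s_i$ of any square matrix satisfy $\prod(1+|\lambda_i|^2)\le\prod(1+s_i^2)$. Here $N$ of the eigenvalues are at least $1/2$. Taking logarithms and using \eqref{eq:resolvent} and \eqref{eq:HS}, we conclude that
\[
N\log\tfrac54\le N_F\log(1+s_1^2)+\sum_{i>N_F}s_i^2
\lesssim k^{d-1}\log k+k^d\sqrt\delta\lesssim k^d\sqrt\delta .
\]

\emph{Case} (ii). Put $r=\lceil6k\sqrt\delta\,\rceil$. It suffices to show $N\le(r+1)N_F$. Suppose otherwise, and consider the span of the $N$ Lagrange polynomials in question. Its members are divisible by $y$, and divisibility by $y^{r+1}$ imposes at most $rN_F$ linear conditions. Dividing by $y^r$, we get a space of dimension greater than $N_F$ of polynomials $u\in B$ such that $y^ru\in B$ and $u(z_j)=0$ whenever $y_j>\delta$. Some nonzero $u$ of this kind lies in the subspace of (ii). By \eqref{eq:mult},
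\[
\|y^ru\|_\infty\le k^C\delta^r\|u\|_{D,T}\le k^C\delta^r\|u\|_\infty .
\]
For $\eta\le1/4$, Chebyshev's inequality bounds a polynomial of degree $k$ on $[0,1]$ by $\Ch_k(\frac{1+\eta}{1-\eta})\le e^{3k\sqrt\eta}$ times its maximum modulus on $[\eta,1]$. We apply it for fixed $\xi$, with $\eta=4\delta$:
\[
\|u\|_\infty\le e^{6k\sqrt\delta}(4\delta)^{-r}\|y^ru\|_\infty\le k^C(e/4)^r\|u\|_\infty .
\]
Since $r\ge k^{3/8}$, this is impossible for large $k$.
\end{proof}

We next show that \eqref{eq:density} makes the diagonal norm large on boundary layers. We use a standard localized polynomial. For odd $p$, let $G_p(s)=\pm2\Ch_p(s/2)/(ps)$, with the sign chosen so that $G_p(0)=1$. It is even, has degree $p-1$, and satisfies
\begin{equation}\label{eq:needle}
|G_p(s)|\le g_p(s):=\min\Big\{1,\frac{2}{p|s|}\Big\}\quad(|s|\le2),\qquad\int_{\mathbb R}g_p^2\,ds=\frac8p .
\end{equation}

\begin{Lemma}[Diagonal Norm of a Boundary Layer]\label{lem:layer}
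Let $k$ be large, let $1\le m\le k-k^{2/3}$, and assume \eqref{eq:density}. If $e\in P^{m+d}(T)$ satisfies
\[
\int_F|e(\sigma(y)\xi,y)|\,d\xi\ge1\qquad\text{for }\delta_0\le y\le1/k,
\]
then $\|e\|_{D,T}^2\gtrsim(1-m/k)^{d+2}\,k^2\log k$.
\end{Lemma}

\begin{proof}
Let $p$ be the largest odd integer with $(d+1)p\le k-m$. For large $k$ we have $p\gtrsim k-m$ and $p\sqrt{\delta_0}\ge1$. Let $R=\{x\in T:\delta_0\le y\le1/k\}$. For $x\in R$, define a function of $z=(z^1,\dots,z^{d-1},\eta)\in T$ by
\[
u_x(z)=(\eta-y)\,\frac{G_p(\sqrt\eta-\sqrt y)^4+G_p(\sqrt\eta+\sqrt y)^4}{1+G_p(2\sqrt y)^4}\prod_{i<d}G_p(z^i-x_i).
\]
The numerator is even in $\sqrt\eta$. So $u_x$ is a polynomial of total degree at most $1+(d+1)(p-1)\le k-m-d$, and $eu_x\in P^k(T)$. Moreover, $u_x(x)=0$ and $\partial_\eta u_x(x)=1$. Differentiating the identity $eu_x=\mathcal I(eu_x)$ at $z=x$ gives
\[
e(x)=\sum_je(z_j)\,u_x(z_j)\,\partial_d\ell_j(x).
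\]
We take absolute values, divide by $y$, integrate over $R$, and apply the Cauchy--Schwarz inequality in $x$ and in $j$:
\begin{equation}\label{eq:CS}
\log k\lesssim\int_R\frac{|e|}{y}\,dx\le\|e\|_{D,T}\Big(\sum_j\int_R\frac{u_x(z_j)^2}{y^2}\,dx\Big)^{1/2}.
\end{equation}
Fix $j$ and put $s=\sqrt{y_j}$, $t=\sqrt y$. By \eqref{eq:needle} and $g_p(s+t)\le g_p(s-t)$,
\[
\int_R\frac{u_x(z_j)^2}{y^2}\,dx\lesssim p^{1-d}\int_{\sqrt{\delta_0}}^{1}(s-t)^2\,\frac{(s+t)^2}{t^3}\,g_p(s-t)^8\,dt .
\]
Since $pt\ge1$, we have $s+t\le t(2+p|s-t|)$. Therefore
\[
\frac{(s+t)^2}{t^3}\le\frac{(2+p|s-t|)^3}{s+\sqrt{\delta_0}},
\qquad\text{and so}\qquad
\int_R\frac{u_x(z_j)^2}{y^2}\,dx\lesssim\frac{p^{-d-2}}{\sqrt{y_j}+\sqrt{\delta_0}} .
\]
Split the nodes into those with $y_j\le\delta_0$ and $O(\log k)$ dyadic ranges of $y_j$. By \eqref{eq:density}, each group contributes $O(k^d)$ to $\sum_j(\sqrt{y_j}+\sqrt{\delta_0})^{-1}$. Thus \eqref{eq:CS} yields $(\log k)^2\lesssim\|e\|_{D,T}^2\,p^{-d-2}k^d\log k$, which is the assertion.
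\end{proof}

\section{Lower bounds for the two-level method}\label{sec:lower}

We first construct boundary layers of small energy. On $F$, let
\[
b(\xi)=\Big(1-\sum_{i<d}\xi_i\Big)\prod_{i<d}\xi_i\quad\text{(simplex)},\qquad
b(\xi)=\prod_{i<d}\xi_i(1-\xi_i)\quad\text{(cube)}.
\]
For $m\ge1$ and $q\in P^m(F)$, define
\[
v_q(\sigma(y)\xi,y)=(1-y)^{m+d}\,b(\xi)q(\xi).
\]
Then $v_q\in P^{m+d}(T)$, and $v_q$ vanishes on every facet other than $F$. If $m+d\le k$ and $y\le1/k$, the factor $(1-y)^{m+d}$ is at least $1/4$.

\begin{Lemma}[Facet Functions]\label{lem:facet}
Let $m\ge1$.
\begin{enumerate}
\item[(a)] For all $q\in P^m(F)$, we have $|v_q|_1^2\lesssim m\|q\|_{0,F}^2$.
\item[(b)] If $q=\Ch_m(2\xi_1-1)$, then $\|bq-w\|_{L^1(F)}\gtrsim1$ for all $w\in P^m(F)$.
\item[(c)] There is a subspace of $P^m(F)$, of dimension $\gtrsim m^{d-1}$, on which $\|bq\|_{L^1(F)}\gtrsim\|q\|_{0,F}$.
\end{enumerate}
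\end{Lemma}

\begin{proof}
(a) Differentiation gives $|\nabla v_q|\lesssim(1-y)^{m+d-1}(m|q|+b|\nabla q|)$. On a chord $0\le t\le l$ of $F$ parallel to a coordinate axis, $b^2\le t(l-t)$. Expansion in Legendre polynomials gives $\int_0^lt(l-t)(\partial_tq)^2\,dt\le m(m+1)\int_0^lq^2\,dt$. Thus $\|b\nabla q\|_{0,F}\lesssim m\|q\|_{0,F}$. Integration in $y$ contributes a factor $O(1/m)$, and (a) follows.

(b) For a polynomial $w$ on $F$, let $\bar w(t)$ be its integral over the section $\xi_1=t$ of $F$; if $d=2$, let $\bar w=w$. Then $\bar b(t)=c\,t(1-t)^{\beta-1}$, where $c>0$ depends only on $T$, and $\beta=2d-2$ on the simplex, $\beta=2$ on the cube. For $w\in P^m(F)$, the function $\bar w$ is a polynomial of degree at most $m+d-2$ on the simplex and $m$ on the cube. In both cases its degree is less than $r=m+\beta$. So $\overline{bq-w}$ has degree $r$ and leading coefficient $\pm c\,4^m/2$. Put $\zeta(t)=\sin((r+1)\arccos(2t-1))$. By orthogonality of the Chebyshev polynomials of the second kind, $\int_0^1t^i\zeta\,dt$ is zero for $i<r$ and equals $\pi4^{-r-1}$ for $i=r$. Hence
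\[
\|bq-w\|_{L^1(F)}\ge\Big|\int_0^1\overline{bq-w}\;\zeta\,dt\Big|=\frac{\pi c}{8\cdot4^\beta}.
\]

(c) We use Milman's form of Dvoretzky's theorem~\cite{MS}. Suppose that a norm on an $n$-dimensional Euclidean space is at most the Euclidean norm and has mean at least $c$ on the unit sphere. Then it is at least $c/2$ times the Euclidean norm on some subspace of dimension at least $c'n$, where $c'>0$ depends only on $c$.

Give $P^m(F)$ the $L^2$ norm. Its dimension $n$ is comparable to $m^{d-1}$, and $\|bq\|_{L^1(F)}\le\|q\|_{0,F}$. Evaluation at any $\xi\in F$ has norm $\gtrsim\sqrt n$. To see this, apply it to $\prod_{i<d}G_p(\,\cdot\,-\xi_i)$, with the largest odd $p$ such that $(d-1)(p-1)\le m$, and use \eqref{eq:needle}. The mean of $|q(\xi)|$ over the unit sphere is therefore $\gtrsim1$. Multiplying by $b(\xi)$ and integrating, we find that the mean of $\|bq\|_{L^1(F)}$ is $\gtrsim1$, and the theorem applies.
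\end{proof}

We can now prove the main result.

\begin{Theorem}[Lower Bounds for All Nodes]\label{thm:lower}
Let $d\ge2$, and let $\Th$ be a shape-regular mesh of at least two simplices or parallelepipeds, as in \S\ref{sec:method}. For all $k\ge2$, all conforming nodes, all $\nu\ge1$ and all orderings of the sweeps, Algorithm~\ref{alg} satisfies the following.
\begin{enumerate}
\item[(a)] If $V_H\subseteq V_m$ with $1\le m<k$, then
\[
K\gtrsim\Big(1-\frac mk\Big)^{d+2}\,\frac{k^2\log k}{m\,\nu}.
\]
\item[(b)] There is $c_0>0$, depending only on $d$, such that if $\dim V_H\le M\,\#\Th$ with $1\le M\le c_0k^{d-1}$, then
\[
K\gtrsim\frac{k^2\log k}{M^{1/(d-1)}\,\nu}.
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
Since $K\ge1$, we may assume that $k$ is large. By Lemma~\ref{lem:reduction}, it suffices to bound $\kappa$ from below.

Consider two elements $T_1,T_2$ with a common facet. Choose affine maps from $T$ onto them that agree on $F$ and send $F$ to that facet. We apply \S\ref{sec:local} to the nodes of $T_1$. A function in $B$, placed on $T_1$, extends by zero to a member of $V_k$. If $m+d\le k$, so does $v_q$ when it is placed on both $T_1$ and $T_2$. Let $h$ be the diameter of $T_1$. By shape regularity, the squared energy norm of either extension is comparable to $h^{d-2}$ times that on $T$. Also, any $e\in V_k$, with pullback $\hat e$ from $T_1$, satisfies $\|e\|_D^2\gtrsim h^{d-2}\|\hat e\|_{D,T}^2$. The factors $h^{d-2}$ cancel in the quotients below.

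(a) If $k-m<k^{2/3}$, the claimed bound is at most $2k^{-1/3}\log k$, and there is nothing to prove. So let $m\le k-k^{2/3}$, and fix one pair $T_1,T_2$. If condition (i) of Lemma~\ref{lem:density} fails for this $m$, then a function in $B$ shows that $\kappa\gtrsim k^3$, which is enough. Otherwise \eqref{eq:density} holds. Take $q=\Ch_m(2\xi_1-1)$ and any $w\in P^m(T)$. For fixed $y$, the function $\xi\mapsto w(\sigma(y)\xi,y)$ lies in $P^m(F)$. By Lemma~\ref{lem:facet}(b), a fixed multiple of $v_q-w$ satisfies the hypothesis of Lemma~\ref{lem:layer}. Together with Lemma~\ref{lem:facet}(a), this gives
\[
\|v_q-w\|_{D,T}^2\gtrsim(1-m/k)^{d+2}k^2\log k,\qquad|v_q|_1^2\lesssim m,
\]
and (a) follows.

(b) Choose a maximal family of disjoint pairs of adjacent elements. Every element belongs to a pair or is adjacent to one, so there are at least $\#\Th/(4d)$ pairs. We claim that each pair supports a subspace of $V_k$, of dimension greater than $4dM$, on which
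\begin{equation}\label{eq:claim}
\|v\|_D^2\gtrsim\frac{k^2\log k}{M^{1/(d-1)}}\,|v|_1^2 .
\end{equation}
Suppose that condition (ii) of Lemma~\ref{lem:density} fails. Then the form $\|\cdot\|_{D,T}^2$ on $B$ has more than $k^{d-1}$ eigenvalues above $k^3$ relative to $|\cdot|_1^2$. Their eigenvectors span the required subspace, provided that $c_0\le1/(4d)$. Otherwise \eqref{eq:density} holds. Take $m=\lceil C_1M^{1/(d-1)}\rceil$, with $C_1=C_1(d)\ge1$ so large that the subspace in Lemma~\ref{lem:facet}(c) has dimension greater than $4dM$. If $c_0$ is small enough, then $m\le k/2$. For $q$ in that subspace, Lemmas~\ref{lem:layer} and~\ref{lem:facet}(a) give
\[
\|v_q\|_{D,T}^2\gtrsim k^2\log k\,\|q\|_{0,F}^2\gtrsim\frac{k^2\log k}{m}\,|v_q|_1^2 .
\]
This proves the claim.

The functions just constructed vanish on the boundary of their pair. The subspaces of different pairs are therefore orthogonal in both inner products, and \eqref{eq:claim} holds on their sum. This sum has dimension greater than $\dim V_H$, so it contains some $v\ne0$ that is $D$-orthogonal to $V_H$. For this $v$ we have $\inf_{w\in V_H}\|v-w\|_D=\|v\|_D$, and \eqref{eq:claim} gives the bound on $\kappa$.
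\end{proof}

\section{Matching upper bounds for Gauss--Lobatto nodes}\label{sec:upper}

In this section, $\Omega=(0,1)^d$ is divided into equal cubes of side $h\le1/2$, and each cube carries the tensor grid of Gauss--Lobatto nodes. The first sweep has an arbitrary order, and each further sweep reverses the preceding one.

We recall the standard formulas on $[-1,1]$; see \cite{BM}. Let $L_k$ be the Legendre polynomial. The nodes $t_0<\dots<t_k$ are the zeros of $(1-t^2)L_k'$, whose derivative is $-k(k+1)L_k$. The quadrature rule with weights $\rho_i=2/(k(k+1)L_k(t_i)^2)$ is exact up to degree $2k-1$. The Lagrange polynomials $l_i$ satisfy $|l_j'(t_i)|=\sqrt{\rho_j/\rho_i}\,/|t_i-t_j|$ for $i\ne j$. Their mass matrix is
\begin{equation}\label{eq:mass}
\sM=\sW-cc^T,\qquad\sW=\operatorname{diag}(\rho_i),\qquad c_i^2=\frac{\rho_i}{2k+1},
\end{equation}
so $\sW/3\le\sM\le\sW$. Let $\alpha_{ij}=\int l_i'l_j'\,dt$. Quadrature gives
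\begin{equation}\label{eq:diag}
\alpha_{ii}\ge\rho_i\sum_{j\ne i}(t_i-t_j)^{-2}\qquad(0\le i\le k).
\end{equation}
For $0<i<k$, integration by parts gives $\alpha_{ij}=-\rho_il_j''(t_i)$, and hence
\begin{equation}\label{eq:entries}
\alpha_{ii}=\frac{k(k+1)\rho_i}{3(1-t_i^2)},\qquad|\alpha_{ij}|=\frac{2\sqrt{\rho_i\rho_j}}{(t_i-t_j)^2}\quad(j\ne i).
\end{equation}

\begin{Lemma}[From Approximation to Convergence]\label{lem:sweeps}
In the setting of this section, suppose that for every $v\in V_k$ there is $e\in v+V_H$ with $|e|_1\lesssim|v|_1$ and $\|e\|_D^2\le\lambda|v|_1^2$. Then $K\lesssim1+\lambda/\nu$.
\end{Lemma}

\begin{proof}
We first bound the triangular part of the stiffness matrix $\sA=\sD-\sL-\sL^T$. For $i\ne j$ and $\{i,j\}\ne\{0,k\}$, formula \eqref{eq:entries} gives $|\alpha_{ij}e_ie_j|\le(\rho_ie_i^2+\rho_je_j^2)/(t_i-t_j)^2$. With \eqref{eq:diag} and $\alpha_{0k}^2\le\alpha_{00}\alpha_{kk}$, we obtain
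\[
\sum_{i,j}|\alpha_{ij}e_ie_j|\le4\sum_i\alpha_{ii}e_i^2 .
\]
By \eqref{eq:mass}, $\sM$ satisfies an inequality of the same form with an absolute constant. Such inequalities are preserved by tensor products, by sums and by assembly. Thus $\sD^{-1/2}|\sA|\sD^{-1/2}$ has spectral norm $\lesssim1$, where $|\sA|$ is the entrywise absolute value. So does $\sD^{-1/2}(\sD-\sL^T)\sD^{-1/2}$, for every ordering.

Let $S$ be the error operator of the first sweep, and $S^*$ its adjoint in the energy inner product. Then $S^*$ is the reversed sweep. The operator $X=I-S^*S$ has spectrum in $(0,1]$. If $\mathbf e$ is the nodal vector of $e$, the usual identity for symmetric Gauss--Seidel gives
\[
a(X^{-1}e,e)=\mathbf e^T(\sD-\sL)\sD^{-1}(\sD-\sL^T)\mathbf e\lesssim\|e\|_D^2 .
\]
The $\nu$ sweeps lower $|u|_1^2$ by $a(Zu,u)$, where $Z=I-(I-X)^\nu$. Since $(1-t)^\nu\le(1+\nu t)^{-1}$ on $[0,1]$, we have $Z^{-1}\le I+\nu^{-1}X^{-1}$. After Step~1, the error $u$ is energy-orthogonal to $V_H$. Choosing $e\in u+V_H$ as in the hypothesis, we find
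\[
|u|_1^4=a(u,e)^2\le a(Zu,u)\,a(Z^{-1}e,e)\lesssim a(Zu,u)\,(1+\lambda/\nu)\,|u|_1^2 .
\]
Step~1 does not increase the energy norm, so the lemma follows.
\end{proof}

\begin{Lemma}[Diagonal Norm at Gauss--Lobatto Nodes]\label{lem:gll}
Let $T=[0,1]^d$ and $1\le\mu\le k$. For a facet $F$ of $T$, let $y_F$ be the distance to $F$. Then every $e\in P^k(T)$ satisfies
\begin{equation}\label{eq:gll}
\|e\|_{D,T}^2\lesssim k^2\sum_F\Big(\log k\,\|e\|_{0,F}^2+\frac1\mu|e|_1^2+\int_{y_F>1/\mu}\frac{e^2}{y_F}\,dx\Big).
\end{equation}
\end{Lemma}

\begin{proof}
We begin in one dimension. The polynomial $(1-L_k'(t)^2/L_k'(1)^2)/(1-t^2)$ equals $1/(1-t_i^2)$ at the interior nodes. By Markov's inequality, it lies between $0$ and $\min\{2k^2,(1-t^2)^{-1}\}$ on $[-1,1]$. Quadrature therefore gives $\sum_{0<i<k}\rho_i/(1-t_i^2)\lesssim\log k$. The $L^2$ Markov inequality gives $\alpha_{00}=\alpha_{kk}\lesssim k^4\rho_0\lesssim k^2$. Hence $\sum_i\alpha_{ii}\lesssim k^2\log k$. If $e(\pm1)=0$, then \eqref{eq:entries} and quadrature give the identity behind the analysis in \cite{MM},
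\[
\sum_i\alpha_{ii}e(t_i)^2=\frac{k(k+1)}3\int_{-1}^1\frac{e^2}{1-t^2}\,dt .
\]
Split a general $e$ into its linear interpolant at the endpoints and a remainder. After rescaling to $[0,1]$, these two facts show that
\[
\frac1{k^2}\sum_i\alpha_{ii}e(t_i)^2\lesssim\sum_{s\in\{0,1\}}\Big(\log k\;e(s)^2+\int_0^1\frac{(e(t)-e(s))^2}{|t-s|}\,dt\Big).
\]
The part of the integral with $|t-s|\le1/\mu$ is at most $\mu^{-1}\int_0^1(e')^2\,dt$. The rest is at most $2\log\mu\;e(s)^2+2\int_{|t-s|>1/\mu}e^2/|t-s|\,dt$. This proves \eqref{eq:gll} in one dimension.

On the cube, the diagonal of the stiffness matrix is a sum of $d$ tensor products. Each has one factor $\operatorname{diag}(\alpha_{ii})$ and $d-1$ factors $\operatorname{diag}\sM\le3\sM$. So \eqref{eq:gll} follows by integrating the one-dimensional estimate over the lines parallel to each axis.
\end{proof}

\begin{Theorem}[Sharpness on Cubes]\label{thm:upper}
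Take a uniform mesh of $(0,1)^d$, $d\ge2$, by cubes of side $h\le1/2$, with tensor Gauss--Lobatto nodes of degree $k\ge2$ and $\nu$ sweeps of alternating direction.
\begin{enumerate}
\item[(a)] If $V_H=V_m$ with $1\le m<k$, then $K\lesssim1+k^2\log k/(m\nu)$.
\item[(b)] For $1\le M\le k^{d-1}$, there is a space $V_H$ with $\dim V_H\le M\,\#\Th$ for which $K\lesssim1+k^2\log k/(M^{1/(d-1)}\nu)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) Use \eqref{eq:gll} with $\mu=m$, and the trace inequality $\|e\|_{0,F}^2\lesssim m\|e\|_0^2+m^{-1}|e|_1^2$. After scaling and summing over the elements,
\begin{equation}\label{eq:upperD}
\|e\|_D^2\lesssim\frac{k^2\log k}{m}\Big(\frac{m^2}{h^2}\|e\|_0^2+|e|_1^2\Big)\qquad\forall\,e\in V_k .
\end{equation}
On $(0,1)$, let $P$ be the energy projection onto the finite element space of degree $m$ and mesh size $h$. It satisfies the classical estimate $\|u-Pu\|_0\lesssim(h/m)|u|_1$ for $u\in H^1_0(0,1)$; see \cite{BM}. Let $Q$ truncate the sine series to the frequencies $j\pi\le m/h$. Then $|Qu|_1\le\min\{|u|_1,(m/h)\|u\|_0\}$ and $\|u-Qu\|_0\le(h/m)|u|_1$. So $\Pi=PQ$ is bounded in both $L^2$ and $H^1_0$, and $\|u-\Pi u\|_0\lesssim(h/m)|u|_1$. Apply $\Pi$ to $v\in V_k$ in each variable. The result $w\in V_m$ satisfies
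\[
(m/h)\|v-w\|_0+|v-w|_1\lesssim|v|_1 .
\]
Now (a) follows from \eqref{eq:upperD} and Lemma~\ref{lem:sweeps}.

(b) Let $\mu\le k$ be a power of two, and put $J=1+\log_2\mu\lesssim\log k$. For each facet $F$, we partition $T$ into boxes. The layer $y_F\le1/\mu$ is cut into $\mu^{d-1}$ cubes of side $1/\mu$. For $0\le i<\log_2\mu$, the layer $2^i/\mu\le y_F\le2^{i+1}/\mu$ is cut into boxes with sides at most $s_i=(2^iJ)^{1/2}/\mu\le1$. The number of boxes needed for this layer is
\[
\Big\lceil\frac{2^i}{\mu s_i}\Big\rceil\Big\lceil\frac1{s_i}\Big\rceil^{d-1}
\lesssim\Big(1+\sqrt{2^i/J}\Big)\frac{\mu^{d-1}}{\sqrt{2^iJ}}
\le\mu^{d-1}\Big(2^{-i/2}+\frac1J\Big).
\]
In all, there are at most $C_2\mu^{d-1}$ boxes, with $C_2=C_2(d)\ge1$. Suppose that $e$ has mean zero on each of them. The trace and Poincar\'e inequalities on the boxes give
\[
\|e\|_{0,F}^2\lesssim\frac1\mu|e|_1^2,\qquad
\int_{y_F>1/\mu}\frac{e^2}{y_F}\,dx\lesssim\frac J\mu|e|_1^2,
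\]
because $s_i^2\mu/2^i=J/\mu$. By \eqref{eq:gll}, $\|e\|_{D,T}^2\lesssim\mu^{-1}k^2\log k\,|e|_1^2$.

Let $W\subset V_k$ be defined by these conditions on every element, and let $V_H$ be its energy-orthogonal complement. Then $\dim V_H\le C_2\mu^{d-1}\#\Th$. (If $W=0$, Step~1 is exact and $K=1$.) Lemma~\ref{lem:sweeps}, with $e$ the energy projection of $v$ onto $W$, gives $K\lesssim1+k^2\log k/(\mu\nu)$. If $M\ge C_2$, take the largest power of two $\mu$ with $C_2\mu^{d-1}\le M$. If $M<C_2$, use (a) with $V_H=V_1$, whose dimension is less than $\#\Th$.
\end{proof}

\section{Conclusions}

In two or more dimensions, the point-smoothed method of \cite{LLZ} cannot be made uniform in the degree by moving the nodes and inserting an auxiliary space of degree $m\le\theta k$, with $\theta<1$ fixed, unless the number of sweeps grows at least like $k^2\log k/m$. With an arbitrary auxiliary space of $M$ unknowns per element, $1\le M\le c_0k^{d-1}$, it must grow at least like $k^2\log k/M^{1/(d-1)}$. On uniform meshes of the cube, Gauss--Lobatto nodes attain both orders. Two questions remain open here. One is whether some family of nodes attains these orders on simplices. The other is what the best nodes can achieve with larger auxiliary spaces such as $V_{k-1}$, for which Theorem~\ref{thm:lower} gives no information.

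\end{document}
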